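# Worst-Case Levels of Exactness of Linear Programming Bounds on Standard Quadratic Optimization with Bounded Integer Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Polyhedral approximations of the completely positive cone yield grid upper bounds and Pólya lower bounds on the minimum of a quadratic form over the unit simplex. Sağol and Yıldırım characterized the instances on which these bounds become exact at a finite level. We determine how large that level can be for $n\times n$ matrices with entries in $\{0,1,\dots,M\}$, where $M$ is fixed. Let $\lambda_M=(M+\sqrt{M^2-4})/2$. For the upper bounds, the worst-case level is $n-2$ if $M=1$, $\exp((1+o(1))\sqrt{n\ln n})$ if $M=2$, and $\lambda_M^{n+o(n)}$ if $M\ge3$. For the lower bounds, the largest finite level is $0$ if $M\le2$, $\frac23n^3+O(n^2)$ if $M=3$, and $\Theta(\lambda_{M-1}^n)$ if $M\ge4$. The proofs also show that, for fixed $N\ge3$, the largest Pólya exponent of a strictly copositive $n\times n$ integer matrix with diagonal entries at most $N$ is $\Theta(\lambda_N^n)$.

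**Key words:** Standard quadratic optimization, copositive cone, polyhedral approximations, Pólya's theorem, finite convergence.

**AMS Subject Classifications:** 90C20, 90C05, 90C26, 15B36.

## 1 Introduction

For a real symmetric $n\times n$ matrix $Q$, consider the standard quadratic optimization problem

$$\text{(StQP)}\qquad \nu(Q):=\min_{x\in\Delta_n}x^TQx,\qquad \Delta_n:=\{x\in\mathbb R^n_+:e^Tx=1\}.$$

This problem is equivalent to a linear optimization problem over the completely positive cone [4]. The inner polyhedral approximations of that cone in [3, 16] give upper bounds $u_r(Q)$, and the outer ones in [9] give lower bounds $l_r(Q)$. Both sequences converge monotonically to $\nu(Q)$.

Let $r_u(Q)$ and $r_l(Q)$ be the first levels at which the respective bounds equal $\nu(Q)$, with value $\infty$ if there is none. Sağol and Yıldırım [14] characterized when these numbers are finite. In particular, $r_u(Q)$ is finite for all rational data, while $r_l(Q)$ can be finite only if a vertex of $\Delta_n$ is optimal. Their estimates in terms of the dimension are linear. They observe that $r_u(Q)\le n-2$ for stable set instances, and they exhibit instances with $n-2\le r_l(Q)<\infty$ [14, Remark 2 and Example 5.5].

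We ask for the best possible quantitative form of their finite convergence theorems. Let $\mathcal Z_{n,M}$ be the set of symmetric $n\times n$ matrices with entries in $\{0,\dots,M\}$. Adding a constant to all entries changes neither level, so this set represents all integer instances whose entries differ by at most $M$. Define

$$R_u(n,M):=\max_{Q\in\mathcal Z_{n,M}}r_u(Q),\qquad R_l(n,M):=\max\{r_l(Q):Q\in\mathcal Z_{n,M},\ r_l(Q)<\infty\}.$$

Theorems 4.1 and 5.1 give the following values for fixed $M$ and $n\to\infty$, where $\lambda_M:=(M+\sqrt{M^2-4})/2$.

| | $R_u(n,M)$ | $R_l(n,M)$ |
|---|---|---|
| $M=1$ | $n-2$ | $0$ |
| $M=2$ | $\exp((1+o(1))\sqrt{n\ln n})$ | $0$ |
| $M=3$ | $\lambda_3^{\,n+o(n)}$ | $\frac23n^3+O(n^2)$ |
| $M\ge4$ | $\lambda_M^{\,n+o(n)}$ | $\Theta(\lambda_{M-1}^{\,n})$ |

Thus finite convergence can be strengthened to convergence in polynomially many levels precisely when $M=1$ for the upper bounds, and precisely when $M\le3$ for the lower bounds. For $M\ge4$, our instances need exponential degree even if Pólya's multiplier is replaced by an arbitrary polynomial (Proposition 5.3).

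The closest quantitative results are the following. Vavasis [15] proved that quadratic programs with rational data and finite optimal value have optimal solutions of polynomial bit size. De Klerk, Laurent, and Sun [8] bounded the grid error in terms of the denominator of such a solution. Powers and Reznick [13] bounded the exponent in Pólya's theorem in terms of the minimum of the form, and Castle, Powers, and Reznick [5] treated forms with zeros. Combining estimates of this kind with Cramer's rule gives levels of order $(nM)^{O(n)}$. To our knowledge, neither the thresholds in $M$ nor the nonlinear growth rates in the table were known.

Ill-conditioned integer matrices are a classical subject [10, 2], and small eigenvalue gaps are studied in [1]. Here the matrices must be positive definite and have a prescribed bound on the diagonal. This rules out the superexponential behavior found in [2]. Our upper estimates come from a determinant inequality with a stability term. The matching examples for $R_l$ use the familiar device of a triangular system with Fibonacci-type growth. To reach the exact rate, we give the recurrence a matrix coefficient taken from Huang's recursion [11] and connect its coordinates in series.

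Section 2 recalls the two hierarchies, and Section 3 proves the estimates for positive definite integer matrices. Sections 4 and 5 treat $R_u$ and $R_l$, respectively. Section 6 lists some remaining questions.

### 1.1 Notation

We write $e$ for the all-ones vector, $e_i$ for the unit vectors, $I$ for the identity matrix, and $E=ee^T$. The set $\mathbb N$ contains $0$, and $[m]=\{1,\dots,m\}$. The principal submatrix of $A$ on an index set $P$ is $A_{PP}$, and $A_{-i}$ is obtained by deleting row and column $i$. A symmetric matrix $A$ is strictly copositive if $\nu(A)>0$.

Let $\mathcal P_{m,N}$ be the set of positive definite symmetric $m\times m$ integer matrices with diagonal entries at most $N$. Distinct indices $i,j$ are *neighbors* if $A_{ij}\ne0$. Connectedness and components of $A$ refer to this graph.

For $N\ge3$, the number $\lambda=\lambda_N$ satisfies $\lambda+1/\lambda=N$ and $\lambda>2$. We will use the integers $a_j=a_j(N)$ given by

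$$a_0=1,\quad a_1=N-1,\quad a_{j+1}=Na_j-a_{j-1},\qquad\text{so that}\qquad a_j=\frac{\lambda^{j+1}+\lambda^{-j}}{\lambda+1}\ge\frac{\lambda^j}{2}. \tag{1}$$

Implied constants may depend on the fixed parameter $M$ or $N$.

## 2 Polyhedral Approximation Hierarchies

We need only the closed forms of the two bounds; see [3, 14, 16].

### 2.1 Inner Polyhedral Approximations

The upper bound at level $r\in\mathbb N$ is

$$u_r(Q)=\min\{x^TQx:\ x\in\Delta_n,\ qx\in\mathbb N^n\text{ for some }q\in\{2,\dots,r+2\}\}.$$

Let $q(Q)$ be the least positive integer $q$ such that $qx$ is integral for some optimal solution $x$. Then

$$r_u(Q)=\max\{0,q(Q)-2\}. \tag{2}$$

### 2.2 Outer Polyhedral Approximations

For a symmetric matrix $B$, put

$$g_B(z):=z^TBz-z^T\operatorname{diag}(B)=\sum_iB_{ii}z_i(z_i-1)+\sum_{i\ne j}B_{ij}z_iz_j.$$

The lower bound at level $r$ is

$$l_r(Q)=\frac{\min\{g_Q(z):z\in\mathbb N^n,\ e^Tz=r+2\}}{(r+1)(r+2)}.$$

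With $B=Q-\nu(Q)E$, it follows that

$$l_r(Q)=\nu(Q)\iff g_B(z)\ge0\ \text{ for all }z\in\mathbb N^n\text{ with }e^Tz=r+2. \tag{3}$$

For such $z$, the coefficient of $x^z$ in $(e^Tx)^r\,x^TBx$ is $r!\,g_B(z)/\prod_iz_i!$. Exactness at level $r$ therefore means that this polynomial has nonnegative coefficients.

We will use the following characterization.

**Theorem 2.1** (Sağol and Yıldırım [14, Theorem 5.1]) *Let $B=Q-\nu(Q)E$, $U=\{i:B_{ii}=0\}$, and $V=[n]\setminus U$. Then $r_l(Q)<\infty$ if and only if the following conditions hold:*

*(i) $U\neq\emptyset$.*

*(ii) $V=\emptyset$ or $\nu(B_{VV})>0$.*

*(iii) There are no $i\in U$ and distinct $j,k\in V$ with $B_{ij}=B_{ik}=0$ and $B_{jk}<0$.*

The rows of $B$ indexed by $U$ are nonnegative, by the optimality conditions at the vertices $e_i$, $i\in U$.

## 3 Preliminaries

A standard observation reduces our questions to positive definite matrices.

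**Lemma 3.1** *Suppose that $\nu(Q)>0$. Let $x$ be an optimal solution with minimal support $P$, and let $A=Q_{PP}$. Then $A$ is positive definite, $\nu(A)=\nu(Q)$, and $x_P=\nu(Q)A^{-1}e$.*

*Proof.* Clearly $\nu(A)=\nu(Q)$, and the optimality conditions give $Ax_P=\nu(Q)e$. If $e^Tw=0$, then

$$(tx_P+w)^TA(tx_P+w)=t^2\nu(Q)+w^TAw.$$

Suppose that $w\ne0$ and $w^TAw\le0$. Moving from $x_P$ along $w$ until a coordinate vanishes gives an optimal solution with smaller support, a contradiction. Since every vector has the form $tx_P+w$ with $e^Tw=0$, the matrix $A$ is positive definite. □

### 3.1 Diagonal Entries at Most Two

Witt's theorem states that a positive definite integral lattice generated by vectors of squared length $1$ or $2$ is an orthogonal sum of a lattice $\mathbb Z^j$ and root lattices of types $\mathsf A$, $\mathsf D$, $\mathsf E_6$, $\mathsf E_7$, $\mathsf E_8$ [6, Chapter 4]. A vector of squared length at most $2$ lies in a single summand. Hence a connected $A\in\mathcal P_{m,2}$ is the Gram matrix of a basis of just one of these lattices. In particular,

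$$\det A\in\{1,2,3,4,m+1\}. \tag{4}$$

Moreover, if $m\ge9$, then $A$ is the Gram matrix of vectors of the form $\pm e_a$ or $\pm e_a\pm e_b$ in $\mathbb Z^{m+1}$.

**Proposition 3.1** *There is a constant $C$ such that $1/\nu(A)\le m^3/3+Cm^2$ for all $m$ and all $A\in\mathcal P_{m,2}$.*

*Proof.* The Cauchy–Schwarz inequality gives $1/\nu(A)\le e^TA^{-1}e$, and we bound the right-hand side. It is additive over components, and there are finitely many matrices with $m\le8$. We may therefore assume that $A$ is connected and is the Gram matrix of vectors $v_1,\dots,v_m$ as above. Discard the coordinates used by none of them.

Let $y$ be the vector in their span with $v_i^Ty=1$ for all $i$. Then $\|y\|_2^2=e^TA^{-1}e$.

Some coordinate satisfies $|y_a|\le1$. Otherwise, each $v_i^Ty$ would consist of two terms of opposite signs. The vector $\operatorname{sign}(y)$ would then be orthogonal to every $v_i$, and hence to $y$, which is impossible.

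Join two coordinates if they occur in the same $v_i$. This graph is connected, and $\big||y_a|-|y_b|\big|\le1$ along each edge. Hence the $j$th smallest of the numbers $|y_a|$ is at most $j$. It follows that $\|y\|_2^2\le\sum_{j=1}^{m+1}j^2$. □

### 3.2 A Determinant Inequality

Throughout this subsection, fix $N\ge3$ and put

$$\lambda=\lambda_N,\qquad \kappa=N-\frac{2}{2N-1},\qquad \theta=\frac{N-1/\kappa}{\lambda},\qquad K=3N^2.$$

Both $\lambda$ and $\kappa$ exceed $N-\frac12$. This gives $\kappa<N-1/\lambda=\lambda$ and $\kappa<N-1/\kappa$. Consequently,

$$N-1<\kappa<\theta\lambda<\lambda. \tag{5}$$

Let $A\in\mathcal P_{m,N}$ be the Gram matrix of $v_1,\dots,v_m$. Call an index $i$ *regular* if

$$A_{ii}=N\qquad\text{and}\qquad\sum_{j\ne i}|A_{ij}|\le2.$$

Let $\xi(A)$ be the number of irregular indices. For $i\notin J$, let $p(i,J)>0$ be the squared distance from $v_i$ to the span of $\{v_j:j\in J\}$. This quantity is nonincreasing in $J$.

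**Lemma 3.2** *Let $A\in\mathcal P_{m,N}$, $i\in[m]$, and $J\subseteq[m]\setminus\{i\}$.*

*(i) Any set of pairwise nonadjacent neighbors of $i$ has fewer than $N^2$ elements.*

*(ii) The index $i$ has fewer than $K$ neighbors that are regular in $A_{-i}$. In particular, $\xi(A)\le\xi(A_{-i})+K$.*

*(iii) If $j$ is the only neighbor of $i$ in $J$, then $p(i,J)\le N-1/p(j,J\setminus\{j\})$.*

*(iv) If $A_{ii}<N$ or $\sum_{j\in J}|A_{ij}|\ge2$, then $p(i,J)\le\kappa$.*

*Proof.*

(i) For such a set $W$, Bessel's inequality and linear independence give
$$\frac{|W|}{N}\le\sum_{j\in W}\frac{A_{ij}^2}{A_{jj}}<A_{ii}\le N.$$

(ii) These neighbors induce a graph of maximum degree at most two. That graph is 3-colorable, so (i) gives the first claim. An irregular index of $A$ is either $i$, one of these neighbors, or an irregular index of $A_{-i}$.

(iii) The Schur complement formula gives $p(i,J)=A_{ii}-A_{ij}^2/p(j,J\setminus\{j\})$.

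(iv) If $A_{ii}<N$, then $p(i,J)\le N-1<\kappa$. If $|A_{ij}|\ge2$ for some $j\in J$, then $p(i,J)\le N-4/N<\kappa$. In the remaining case, $i$ has two neighbors $j,k\in J$. Choose the signs in $w=\pm v_j\pm v_k$ so that $v_i^Tw\ge2$. Positive definiteness and integrality give $|A_{jk}|\le N-1$, so $\|w\|_2^2\le4N-2$. Projecting $v_i$ onto $w$ yields $p(i,J)\le N-4/(4N-2)=\kappa$. □

For connected matrices, the next result lowers the base $N$ in Hadamard's bound to $\lambda$. It also shows that irregular indices cause a further exponential loss.

**Proposition 3.2** *If $A\in\mathcal P_{m,N}$ is connected, then $\det A\le2\,\theta^{\xi(A)/K}\lambda^m$.*

*Proof.* Choose a longest induced path and number its vertices $1,\dots,s$ in order. Number the remaining indices so that each has an earlier neighbor. With $p_i=p(i,[i-1])$, we have $\det A=\prod_ip_i$.

Let $d_i=(\lambda^{i+1}-\lambda^{-i-1})/(\lambda-\lambda^{-1})$. Put $b_i=d_i/d_{i-1}$ for $i\le s$ and $b_i=\lambda$ for $i>s$. Then $b_1=N$ and $b_i=N-1/b_{i-1}$ for $2\le i\le s$. Furthermore, $b_i\ge\lambda$ for all $i$, and

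$$\prod_{i=1}^mb_i=d_s\lambda^{m-s}\le2\lambda^m. \tag{6}$$

We first show by induction that $p_i\le b_i$. This is clear for $i=1$ and follows from Lemma 3.2(iii) for $2\le i\le s$. For $i>s$, there are three cases.

*Case 1: $i$ has at least two earlier neighbors.* Then $p_i\le\kappa<\lambda$ by Lemma 3.2(iv).

*Case 2: $i$ has a single earlier neighbor $j$, and $j>s$.* Then $p(j,[i-1]\setminus\{j\})\le p_j\le\lambda$. Hence $p_i\le N-1/\lambda=\lambda$.

*Case 3: $i$ has a single earlier neighbor $j$, and $j\le s$.* If $j$ were an end of the path, adding $i$ would give a longer induced path. Thus $j$ has two neighbors in $[s]$. Parts (iii) and (iv) of Lemma 3.2 give $p_i\le N-1/\kappa<\lambda$.

Next, let $\xi_i=\xi(A_{[i][i]})$ and $\xi_0=0$. We claim that $\xi_i=\xi_{i-1}$ whenever $p_i>\theta\lambda$.

Indeed, $p_i>\kappa$ by (5), so $A_{ii}=N$ and $\sum_{j<i}|A_{ij}|\le1$. Suppose that $i$ has an earlier neighbor $j$. Since $p_i>N-1/\kappa$, Lemma 3.2(iii) gives $p(j,[i-1]\setminus\{j\})>\kappa$. By Lemma 3.2(iv), $A_{jj}=N$ and $\sum_{k<i,\,k\ne j}|A_{jk}|\le1$. Thus $i$ and its earlier neighbor, if any, are regular in $A_{[i][i]}$. No other index changes its status, which proves the claim.

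By Lemma 3.2(ii), each increment $\xi_i-\xi_{i-1}$ is at most $K$. Therefore at least $\xi(A)/K$ indices satisfy $p_i\le\theta\lambda\le\theta b_i$. The result follows from (6). □

The factor involving $\xi(A)$ allows us to avoid any polynomial loss in the next estimate.

**Proposition 3.3** *For each $N\ge3$, there is a constant $C_N$ such that*

$$\|x\|_1^2\le C_N\lambda_N^m\,x^TAx\qquad\text{for all }m,\ A\in\mathcal P_{m,N},\ x\in\mathbb R^m.$$

*In particular, $1/\nu(A)\le C_N\lambda_N^m$.*

*Proof.* First let $A$ be connected. Write $\xi=\xi(A)$ and normalize $x^TAx=1$. By the Cauchy–Schwarz inequality,

$$x_j^2\le(A^{-1})_{jj},\qquad |(Ax)_j|\le\sqrt N. \tag{7}$$

Every component of $A_{-j}$ contains a neighbor of $j$, so there are fewer than $N^2$ components by Lemma 3.2(i). Apply Proposition 3.2 to each of them. Using $\det A\ge1$ and Lemma 3.2(ii), we obtain

$$(A^{-1})_{jj}\le\det A_{-j}\le2^{N^2}\theta^{\xi/K-1}\lambda^{m-1}.$$

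Let $J$ be the set of regular indices of $A$. Since $\xi\,\theta^{\xi/(2K)}$ is bounded for $\xi\ge0$, it follows that

$$\sum_{j\notin J}|x_j|=O(\lambda^{m/2}). \tag{8}$$

For $i\in J$, (7) gives $N|x_i|\le\sqrt N+\sum_{j\ne i}|A_{ij}||x_j|$. Sum these inequalities over $i\in J$. On the right, the coefficient of $|x_j|$ is at most $2$ if $j\in J$. If $j\notin J$, it is at most $2K$, because $j$ has fewer than $K$ regular neighbors and each contributes at most $2$. Hence

$$(N-2)\sum_{i\in J}|x_i|\le m\sqrt N+2K\sum_{j\notin J}|x_j|.$$

Together with (8), this gives $\|x\|_1=O(\lambda^{m/2})$.

If $A$ has components of orders $m_1,\dots,m_t$, the connected case and the Cauchy–Schwarz inequality give $\|x\|_1^2\le C_N(\sum_i\lambda^{m_i})\,x^TAx$. Finally, $\sum_i\lambda^{m_i}\le\lambda^m$ because $\lambda>2$. □

## 4 Upper Bounds

Throughout this section, $n\ge2$. We first estimate the level that suffices for every instance.

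**Proposition 4.1** *For all $M\ge1$, we have $R_u(n,M)+2\le nM^{n-1}$. Furthermore, as $n\to\infty$,*

$$R_u(n,2)\le\exp\big((1+o(1))\sqrt{n\ln n}\big),\qquad R_u(n,M)\le\lambda_M^{\,n+O(n/\ln n)}\quad\text{for fixed }M\ge3.$$

*Proof.* Let $Q\in\mathcal Z_{n,M}$. If $\nu(Q)=0$, some diagonal entry vanishes and $r_u(Q)=0$. Otherwise, take $A$ from Lemma 3.1 and put $y=A^{-1}e>0$. Since $A$ is nonnegative, $y_i\le1/A_{ii}$.

Let $h$ be the least common multiple of the determinants of the components of $A$. Then $hy$ is integral, so

$$q(Q)\le h\,e^Ty\le h\sum_i\frac1{A_{ii}}\le hn. \tag{9}$$

Hadamard's inequality gives $h\le\prod_iA_{ii}$. Hence $q(Q)\le nM^{n-1}$, and (2) gives the first assertion.

For $M=2$, let $G(n)$ be the largest least common multiple of positive integers with sum at most $n$. Landau [12] proved that $\ln G(n)\sim\sqrt{n\ln n}$. The components of $A$ have at most $\sqrt{2n}$ distinct orders. By (4), $h\le12\,G(n+\lfloor\sqrt{2n}\rfloor)$, and (9) applies.

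For $M\ge3$, put $s=\frac12\log_Mn$. Components of order at most $s$ have determinant at most $\sqrt n$, so the least common multiple of their determinants is at most $n^{\sqrt n}$. There are at most $n/s$ other components. Proposition 3.2 gives $h\le n^{\sqrt n}\,2^{n/s}\lambda_M^n$, and (9) applies again. □

The matching examples are strictly convex and rely on the following lemma.

**Lemma 4.1** *Let $Q$ be a positive definite integer matrix with $y=Q^{-1}e>0$. If $h$ is the least common denominator of the entries of $y$, then $q(Q)\ge h/\nu(Q)$.*

*Proof.* The unique optimal solution is $\nu(Q)y$. Put $\tau=q(Q)\nu(Q)$, so that $\tau y$ is integral. Then $Q(\tau y)=\tau e$ is integral. Thus $\tau$ is a positive integer, and it must be a multiple of $h$. □

**Proposition 4.2** *Let $M\ge3$. Let $Q\in\mathcal Z_{n,M}$ be tridiagonal, with diagonal $(M-1,M,\dots,M)$ and $Q_{i,i+1}=1$. Then*

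$$r_u(Q)+2\ge\frac{n\,a_n(M)}{M+2}.$$

*Proof.* The matrix $Q$ is strictly diagonally dominant, and hence positive definite. Consider the map

$$y_i\mapsto\frac{1-y_{i-1}-y_{i+1}}{Q_{ii}},\qquad y_0=y_{n+1}=0,$$

on the box $\prod_i[0,1/Q_{ii}]$. There $y_{i-1}+y_{i+1}\le\frac12+\frac13$, so the map sends the box into itself and has positive values. Brouwer's theorem gives a fixed point, which shows that $y=Q^{-1}e>0$.

Put $w_i=(-1)^{i-1}a_{i-1}$ and $\sigma=e^Tw$. By (1), $Qw=(-1)^{n-1}a_ne_n$. Therefore $y_n=\pm\sigma/a_n$. Since $Qe=(M+2)e-2e_1-e_n$, evaluating $e^TQw$ also gives

$$(M+2)\sigma=2+(-1)^{n-1}(a_n+a_{n-1}). \tag{10}$$

Suppose that a prime $\ell$ divides both $\sigma$ and $a_n$, and work modulo $\ell$. By (10), $a_{n-1}^2\equiv4$. The recurrence (1) preserves the quantity

$$a_j^2-Ma_ja_{j-1}+a_{j-1}^2=2-M.$$

Taking $j=n$ gives $M\equiv-2$. Then $a_j\equiv(-1)^j(2j+1)$ by induction. Hence $\sigma\equiv n^2$ and $a_n\equiv\pm(2n+1)$, which cannot both vanish.

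Thus $y_n$ has denominator exactly $a_n$. Evaluating the objective at $e/n$ gives $\nu(Q)\le(M+2)/n$. Lemma 4.1 and (2) complete the proof. □

**Theorem 4.1** *The following relations hold.*

*(i) $R_u(n,1)=n-2$ for all $n\ge2$.*

*(ii) $\ln R_u(n,2)\sim\sqrt{n\ln n}$ as $n\to\infty$.*

*(iii) For fixed $M\ge3$, $R_u(n,M)=\lambda_M^{\,n+O(n/\ln n)}$ as $n\to\infty$.*

*(iv) For fixed $n\ge2$, $R_u(n,M)\sim nM^{n-1}$ as $M\to\infty$.*

*Proof.* Proposition 4.1 supplies all the upper estimates. The identity matrix attains (i). Proposition 4.2 and (1) give the lower estimates in (iii) and (iv).

For (ii), choose integers $k_1,\dots,k_t\ge2$ with sum at most $n$ and least common multiple $G(n)$. Let $Q$ be block diagonal, with blocks $I+E$ of orders $k_i-1$ and a nonempty identity block that brings the order to $n$. The vector $Q^{-1}e$ equals $e/k_i$ on the $i$th block and $e$ on the identity block. Since $\nu(Q)\le1$, Lemma 4.1 gives $q(Q)\ge G(n)$. □

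## 5 Lower Bounds

### 5.1 An Estimate of the Level of Exactness

The next lemma makes the case analysis of [14, Section 5.3] explicit for integer data.

**Lemma 5.1** *Let $Q$ be an integer matrix with $r_l(Q)<\infty$, and let $B,U,V$ be as in Theorem 2.1. Suppose that $V\ne\emptyset$ and that the diagonal entries of $B$ are at most $N$. Then*

$$r_l(Q)\le\frac{(N+2)^2}{8\,\nu(B_{VV})}.$$

*Proof.* Since $U\ne\emptyset$, the value $\nu(Q)$ is an integer and $B$ is integral. Put $\delta=\nu(B_{VV})>0$. Let $z\in\mathbb N^n$ satisfy $e^Tz=r+2$, and put $\eta=e^Tz_V$.

If $B$ has no negative entry on the support of $z$, then $g_B(z)\ge0$. Otherwise, there are distinct $j,k\in V$ with $z_j,z_k\ge1$ and $B_{jk}<0$. By Theorem 2.1(iii), $B_{ij}+B_{ik}\ge1$ for every $i\in U$. Since the rows indexed by $U$ are nonnegative,

$$g_B(z)\ge2(r+2-\eta)+\delta\eta^2-N\eta\ge2(r+2)-\frac{(N+2)^2}{4\delta}.$$

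By (3), the bound is exact at $r=\lfloor(N+2)^2/(8\delta)\rfloor$. □

### 5.2 Two Families of Instances

Let $A\in\mathcal P_{m,N}$ have off-diagonal entries in $\{0,\pm1\}$. Define

$$Q(A):=E+\begin{bmatrix}0&e^T\\ e&A\end{bmatrix}\in\mathcal Z_{m+1,N+1}.$$

The optimal value is $1$, and the first vertex is the unique optimal solution. All conditions of Theorem 2.1 hold. By (3) and the monotonicity of the lower bounds,

$$z\in\mathbb N^m,\quad g_A(z)<0\qquad\Longrightarrow\qquad e^Tz-1\le r_l(Q(A))<\infty. \tag{11}$$

**Proposition 5.1** *Let $m\ge2$. Let $A\in\mathcal P_{m,2}$ be tridiagonal, with diagonal $(1,2,\dots,2)$ and $A_{i,i+1}=-1$. Then*

$$\frac{m(m+1)(4m-1)}6-3\le r_l(Q(A))<\infty.$$

*Proof.* Substituting $z_i=\sum_{j\ge i}w_j$ gives

$$z^TAz=\sum_jw_j^2,\qquad g_A(z)=\sum_jw_j(w_j-2j+1),\qquad e^Tz=\sum_jjw_j.$$

Take $w_2=2$ and $w_j=2j-1$ for $j\ne2$. Then $g_A(z)=-2$ and $e^Tz=m(m+1)(4m-1)/6-2$. Apply (11). □

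The second family matches Proposition 3.3. It consists of matrices with determinant one that have a principal minor of the largest possible order of magnitude.

**Proposition 5.2** *Let $N\ge3$, $k=2^{N-3}$, and $m\ge5k$. There exist $A\in\mathcal P_{m,N}$, with off-diagonal entries in $\{0,\pm1\}$, and $z\in\mathbb N^m$ such that*

$$A_{11}=1,\qquad Az=e_1,\qquad z_1\ge(4\lambda_N^3)^{-k}\lambda_N^m>1.$$

*Moreover, $z_1\le r_l(Q(A))<\infty$.*

*Proof.* Using the recursion of [11], define

$$H_1=[1],\qquad H_{j+1}=\begin{bmatrix}H_j&I\\ I&-H_j\end{bmatrix}.$$

Then $H:=H_{N-2}$ is a symmetric $k\times k$ matrix with entries in $\{0,\pm1\}$, and $H^2=(N-2)I$. Let $S$ be the $k\times k$ shift matrix, with $Se_j=e_{j+1}$ for $j<k$ and $Se_k=0$.

Let $t\ge2$ be the largest integer with $k(2t+1)\le m$. Define a square integer matrix $T$, acting on vectors $y=(y_0,\dots,y_{2t})$ with blocks $y_i\in\mathbb R^k$, by

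$$\begin{aligned}(Ty)_0&=y_0-Sy_{2t},\\ (Ty)_1&=y_1-Hy_0,\\ (Ty)_i&=y_i-Hy_{i-1}-y_{i-2},\qquad 2\le i\le2t.\end{aligned}$$

Put $W=TT^T$. Its diagonal blocks are

$$W_{00}=I+SS^T,\qquad W_{11}=(N-1)I,\qquad W_{ii}=NI\quad(2\le i\le 2t).$$

For $i\ge1$, we have $W_{i,i+1}=H-H=0$. The only blocks above the diagonal that can be nonzero are

$$W_{01}=-H,\qquad W_{0,2t}=-S,\qquad W_{i,i+2}=-I\quad(0\le i\le2t-2).$$

These positions are distinct because $t\ge2$. Also, $SS^T$ is diagonal with entries $(0,1,\dots,1)$. Thus $W$ has diagonal entries at most $N$, first diagonal entry $1$, and off-diagonal entries in $\{0,\pm1\}$.

We next invert $T$. Put $F_0=I$, $F_1=H$, and $F_i=HF_{i-1}+F_{i-2}$. Then $F_2=(N-1)I$, and for $i\ge2$,

$$F_{i+2}=(H^2+I)F_i+HF_{i-1}=NF_i-F_{i-2}.$$

Hence $F_{2t}=a_tI$ by (1).

Consider $Ty=b$ for an integer vector $b$. The block equations $1,\dots,2t$ give $y_i=F_iy_0+c_i$, where the $c_i$ are integer vectors determined by $b$. The remaining equation is

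$$(I-a_tS)y_0=b_0+Sc_{2t}.$$

Its coefficient matrix is unit lower triangular. Therefore $T$ is invertible and $T^{-1}$ is integral. Consequently, $W$ is positive definite and has an integral inverse.

For $b=e_1$, all $c_i$ vanish, and $y_0=(1,a_t,\dots,a_t^{k-1})^T$. The last entry of $y_{2t}=a_ty_0$ is $a_t^k$. Using (1) and $2tk>m-3k$, we obtain

$$e_1^TW^{-1}e_1=\|T^{-1}e_1\|_2^2\ge a_t^{2k}\ge4^{-k}\lambda_N^{2tk}\ge(4\lambda_N^3)^{-k}\lambda_N^m.$$

The last expression exceeds $1$ because $m\ge5k$ and $\lambda_N>2$.

Append an identity block to $W$, if necessary, to reach order $m$. Choose a diagonal matrix $D$ with entries $\pm1$ such that $z:=DW^{-1}e_1\ge0$. Necessarily $D_{11}=1$. Then $A:=DWD$ and $z$ have the required properties.

Finally, $z$ is not a multiple of $e_1$, since $A_{11}z_1>1=(Az)_1$. Hence $e^Tz\ge z_1+1$, and

$$g_A(z)=z_1-z^T\operatorname{diag}(A)\le z_1-e^Tz<0.$$

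The last assertion follows from (11). □

**Example 5.1** *Let $N=3$ and $m=2t+1$. After reordering, $A$ is tridiagonal with $A_{i,i+1}=-1$ and diagonal*

$$(\underbrace{3,\dots,3}_{t},\,1,\,2,\,\underbrace{3,\dots,3}_{t-1}).$$

*For $m=5$, the reordered vector $z$ is $(5,15,40,24,8)^T$. In general, $T^{-1}e_1$ consists of the Fibonacci numbers $f_1,\dots,f_m$, so $r_l(Q(A))\ge\sum_if_i^2=f_mf_{m+1}$. Taking $m=49$ gives a $50\times50$ instance with entries in $\{0,\dots,4\}$. Its lower bounds become exact, but only after more than $9\cdot10^{19}$ levels.*

### 5.3 Growth of $R_l$

**Theorem 5.1** *The following relations hold.*

*(i) $R_l(n,1)=R_l(n,2)=0$ for all $n$.*

*(ii) $R_l(n,3)=\frac23n^3+O(n^2)$ as $n\to\infty$.*

*(iii) For fixed $M\ge4$, $R_l(n,M)=\Theta(\lambda_{M-1}^{\,n})$ as $n\to\infty$.*

*Proof.* Propositions 5.1 and 5.2, with $m=n-1$ and $N=M-1$, give the lower estimates in (ii) and (iii).

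For the upper estimates, let $Q\in\mathcal Z_{n,M}$ satisfy $0<r_l(Q)<\infty$, and use the notation of Theorem 2.1. By (3), $B$ has a negative entry $B_{jk}$, necessarily with distinct $j,k\in V$. Hence the integer $\nu(Q)$ is at least $1$, and the diagonal entries of $B$ are at most $N:=M-1$.

If $M\le2$, then $(e_j+e_k)^TB(e_j+e_k)\le0$. This contradicts $\nu(B_{VV})>0$ and proves (i).

If $M\ge3$, Lemma 3.1 applied to $B_{VV}$ gives $A\in\mathcal P_{m,N}$ with $m\le n-1$ and $\nu(A)=\nu(B_{VV})$. By Lemma 5.1,

$$r_l(Q)\le\frac{(N+2)^2}{8\,\nu(A)}.$$

For $N=2$, Proposition 3.1 bounds this by $\frac23n^3+O(n^2)$. For $N\ge3$, Proposition 3.3 bounds it by $O(\lambda_N^n)$. □

### 5.4 Consequences for Pólya's Theorem

The *Pólya exponent* of a strictly copositive matrix $A$ is the least $r$ for which $(e^Tx)^r\,x^TAx$ has nonnegative coefficients. The next result places no bound on the off-diagonal entries.

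**Corollary 5.1** *Fix $N\ge3$. Among strictly copositive $m\times m$ integer matrices with diagonal entries at most $N$, the largest Pólya exponent is $\Theta(\lambda_N^m)$ and the smallest value of $\nu(A)$ is $\Theta(\lambda_N^{-m})$, as $m\to\infty$.*

*Proof.* Lemma 3.1 and Proposition 3.3 give $1/\nu(A)\le C_N\lambda_N^m$. For $z\in\mathbb N^m$, we have $g_A(z)\ge\nu(A)(e^Tz)^2-Ne^Tz$. Hence the Pólya exponent is at most $N/\nu(A)$, as in [13].

For the matrix of Proposition 5.2, the inequality $g_A(z)<0$ shows that the exponent is at least $e^Tz-1\ge z_1$. Moreover, $\nu(A)\le z^TAz/(e^Tz)^2\le1/z_1$. □

One may try to improve the outer hierarchy by replacing $(e^Tx)^r$ with a multiplier adapted to the instance. The classical sector argument for polynomials with nonnegative coefficients (see [7]) shows that the degree remains exponential.

**Proposition 5.3** *Fix $M\ge4$. Let $A,z$ be given by Proposition 5.2 with $N=M-1$ and $m=n-1$. If $\psi$ is a nonzero real polynomial such that $\psi(x)\,x^T(Q(A)-E)x$ has nonnegative coefficients, then*

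$$\deg\psi\ge\pi\sqrt{z_1-1}-2=\Omega\big(\lambda_{M-1}^{\,n/2}\big).$$

*Proof.* Label the variables $x_0,x_1,\dots,x_m$. Substitute successively $x_0=0$ and $x_i=z_i$ for $i\ge2$. Before each substitution of zero, divide the multiplier by the largest power of that variable that divides it.

The product keeps nonnegative coefficients and remains nonzero. For a positive value, this follows from the signs of the coefficients. For the value zero, the multiplier stays nonzero by the division, and the quadratic factor retains the term $x_1^2$.

We obtain a nonzero polynomial $\Psi(x_1)$ with nonnegative coefficients and degree $d\le\deg\psi+2$. Since $Az=e_1$ and $A_{11}=1$, it is divisible by

$$z_1+2(x_1-z_1)+(x_1-z_1)^2=(x_1-z_1+1)^2+z_1-1.$$

Thus $\Psi$ vanishes at $\zeta=z_1-1+\mathrm i\sqrt{z_1-1}$, whose argument $\alpha$ satisfies $0<\alpha\le1/\sqrt{z_1-1}$. If $d\alpha<\pi$, then $\zeta,\dots,\zeta^d$ all have positive imaginary part, and so does $\Psi(\zeta)$. This contradiction gives $d\ge\pi/\alpha$. □

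## 6 Concluding Remarks

We determined how far the finite convergence results of [14] can be made quantitative for bounded integer data. The comparison between the two hierarchies has two sides. The lower bounds terminate on a much smaller class of instances. On the other hand, for each fixed $M\ge3$, their largest finite level is exponentially smaller than the worst-case level of the upper bounds.

Our examples reflect limitations of these hierarchies rather than the difficulty of the instances. The examples in Section 4 are strictly convex. For those in Section 5, $Q(A)-E$ is the sum of a positive semidefinite matrix and a nonnegative matrix, so the doubly nonnegative relaxation is exact. Nevertheless, the outer linear program at level $r$ has $\binom{n+r+1}{n-1}$ variables. On the family of Proposition 5.2, the first exact one has $\lambda_{M-1}^{(1+o(1))n^2}$ variables, whereas there are fewer than $2^n$ possible supports.

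Two questions remain. We have not determined the subexponential factor in $R_u(n,M)$ for $M\ge3$. Also, on the instances of Proposition 5.3, our results place the least degree of an arbitrary multiplier only between constant multiples of $\lambda_{M-1}^{n/2}$ and $\lambda_{M-1}^n$.
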